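# Stretched-Exponential Convergence Time for Doubly Stochastic Consensus with Few Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a small amount of delay can slow down the consensus algorithm in which $m$ agents repeatedly average their values. The weights are time-varying and doubly stochastic, all self-weights and nonzero weights are at least a fixed $\eta\le 1/2$, and the network is strongly connected over any $B$ consecutive time slots. Without delays, the convergence time is polynomial in $m$. We show that, for fixed $B\ge5$, one link with a constant delay of one slot raises the worst-case convergence time to $\exp(\Theta(\sqrt m))$. More generally, let $S$ bound the sum, over the agents, of the largest delay of their messages. For $B\ge5$, $1\le S\le m$ and large $m$, we show that the worst-case convergence time is $B\exp(\Theta(\min\{m,\sqrt{mBS}\}))$. For $\eta\le1/4$, $B\ge12$ and even $m$, the same order is attained with symmetric pairwise exchanges.

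## 1 Introduction

Repeated local averaging is a basic mechanism for reaching agreement in a network without a coordinator. The algorithm goes back to Tsitsiklis [12], and it is a building block of many distributed estimation and optimization methods. These methods commonly use doubly stochastic weights, in part because of their speed. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [7] showed that such weights reduce the variance of the agent values by a constant factor in $O(m^2B/\eta)$ steps, however the topology changes. Here $m$ is the number of agents, $B$ is the connectivity interval, and $\eta$ is a lower bound on the nonzero weights.

The guarantees in the presence of delays are much weaker. Nedić and Ozdaglar [8] represent delayed values by additional *noncomputing* agents. For stochastic weights and delays smaller than $B_1$, they prove a contraction by $1-\eta^{B_2}$ every $B_2=(m-1)B+mB_1$ steps. The resulting convergence time is exponential in $m$, even if the weights are doubly stochastic and only one link is delayed. In that case the enlarged system needs just one noncomputing agent, and one might expect a polynomial bound to survive.

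In this paper, we show that it does not survive, and we determine how far the exponent in [8] can be lowered for doubly stochastic weights. Let $S$ be the number of noncomputing agents. For fixed $\eta\le1/2$, and for $B\ge5$, $1\le S\le m$ and large $m$, the worst-case convergence time $T$ satisfies
$$\ln(T/B)=\Theta\big(\min\{m,\sqrt{mBS}\}\big).$$
For fixed $B$, the exponent is thus of the order of the geometric mean of the numbers of computing and noncomputing agents. It is of order $\sqrt m$ for one delayed link, and it is linear in $m$ only when $S$ is proportional to $m$. Our main example satisfies all the assumptions of [8], and its delays are constant and equal to 0 or 1. The upper bound allows arbitrary time-varying delays.

Our work is also related to the convergence results under delays of Blondel et al. [2] and Charron-Bost [4], and to the rate estimates of Bliman et al. [1] and Cao et al. [3]. For time-invariant weights and constant delays, Tsianos and Rabbat [11] give a spectral bound that degrades polynomially with the largest delay. Exponential lower bounds are known without delays when the weights are not doubly stochastic; see Olshevsky and Tsitsiklis [9]. Local perturbations of Markov chains have been studied by Como and Fagnani [5] and, in a time-varying setting, by Saloff-Coste and Zúñiga [10]. To our knowledge, neither a superpolynomial lower bound for one delayed link nor a subexponential upper bound for our setting was known.

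Our upper bound uses three earlier ideas. Lemma 2 is a quantitative form of the spreading argument in [2, 4]. Lemma 3 tracks the logarithm of a fundamental solution, as Nash [6] did for parabolic equations. Lemma 4 adapts the sorted-cut argument of [7].

The paper is organized as follows. Section 2 describes the model and the assumptions. Section 3 proves the upper bound. Section 4 constructs the slowly converging systems and contains the main result. Section 5 concludes.

## 2 Consensus Problem

### 2.1 Basic Notation

We write $[x]_i$ or $x_i$ for the $i$-th component of a vector $x$. Inequalities between vectors are componentwise. A nonnegative square matrix is *stochastic* if its rows sum to 1, and *doubly stochastic* if its columns do as well. A constant is *absolute* if it depends on no parameter of the problem.

### 2.2 Consensus Problem with Delay

The agents form a set $V$ of size $m\ge2$. They update their values by
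$$x_i(k+1)=\sum_{j\in V}a_{ij}(k)\,x_j\big(k-t_{ij}(k)\big),\qquad k=0,1,\dots,\tag{1}$$
where $a_{ij}(k)$ is a weight and the integer $t_{ij}(k)\ge0$ is the delay on the link $(j,i)$. We take the values to be scalars, since vectors can be treated one coordinate at a time. We let $A(k)=[a_{ij}(k)]$ and $E_k=\{(j,i)\mid a_{ij}(k)>0\}$.

### 2.3 Assumptions

**Assumption 1** (Doubly Stochastic Weights) *Each $A(k)$ is doubly stochastic. Its diagonal entries and its positive entries are at least $\eta$, where $0<\eta\le1/2$.*

**Assumption 2** (Connectivity Interval) *For every $k\ge0$, the graph $(V,E_k\cup\dots\cup E_{k+B-1})$ is strongly connected.*

**Assumption 3** (Total Delay) *We have $t_{ii}(k)=0$ for all $i$ and $k$. There are integers $d_j\ge0$ with $\sum_jd_j\le S$ such that $t_{ij}(k)\le d_j$ for all $i$, $j$ and $k$.*

The connectivity condition of [8] is stronger than ours: each link that is used infinitely often must carry a message once every $B$ slots. The assumptions of [8] imply Assumption 2 with $B+B_1-1$ in place of $B$.

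The *enlarged state* at time $k$ is the list of values $x_j(s)$ with $j\in V$ and $k-d_j\le s\le k$. Its past values, at most $S$ in number, are those held by noncomputing agents. The enlarged state at time 0 is arbitrary. We let $\Delta(k)$ be the difference between the largest and the smallest entries of the enlarged state at time $k$. By Eq. (1), $\Delta(k)$ is nonincreasing.

For a given $\eta$, the *worst-case convergence time* $T(m,B,S)$ is the smallest $k$ such that $\Delta(k)\le\Delta(0)/2$ for all systems satisfying Assumptions 1–3 and all initial states.

## 3 Upper Bound

In this section Assumptions 1–3 hold with $S\ge1$, and we write
$$N=m+S,\qquad \Lambda=\ln(1/\eta).$$
We show that, at most times, all agents have a substantial influence on any much later value.

### 3.1 Reduction to a Random Walk

Consider a random walk on pairs (agent, time) that runs backward in time. From $(i,s+1)$ with $s\ge0$, it moves to $(j,s-t_{ij}(s))$ with probability $a_{ij}(s)$. Fix a starting point $(i_0,k_0)$. Let $p_j(s)$ be the probability that the walk visits $(j,s)$, and let
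$$r_j(s)=\sum_ia_{ij}(s)\,p_i(s+1).$$

For $0\le s\le k_0$, stop the walk at its first point with time at most $s$. By Eq. (1), $x_{i_0}(k_0)$ is the expected value of $x$ at that point. Hence $x_{i_0}(k_0)$ is a convex combination of the enlarged state at time $s$, in which $x_j(s)$ has coefficient $p_j(s)$.

**Lemma 1** *For $0\le s<k_0$ and every $j$, we have:*

*(a) $p_j(s)\ge\eta\,p_j(s+1)$.*

*(b) $p_j(s-d_j)\ge\eta^{d_j}r_j(s)$, provided that $s\ge d_j$.*

*(c) $\sum_ip_i(s)\ge\eta^S$.*

**Proof.** The walk takes the self-loop from $(j,s+1)$ to $(j,s)$ with probability at least $\eta$, which gives (a). The number $r_j(s)$ is the probability that the walk visits time $s+1$ and moves from there to agent $j$. It then needs at most $d_j$ self-loops to reach $(j,s-d_j)$, which gives (b). The first point of the walk with time at most $s+S$ has time at least $s$. At most $S$ self-loops lead from there to time $s$, which gives (c). ∎

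### 3.2 Properties of the Visit Probabilities

We begin with a crude estimate that holds at all sufficiently early times.

**Lemma 2** *If $s\ge0$ and $k_0\ge s+(m-1)B+S$, then $p_j(s)\ge\eta^N$ for all $j$.*

**Proof.** Fix $(j,s)$, and let $y_i(k)$ be the probability that the walk started at $(i,k)$ visits $(j,s)$. Then $y$ is nonnegative, $y_j(s)=1$, and $y$ satisfies Eq. (1) for $k\ge s$. Call a set $U\subseteq V$ *$\epsilon$-filled at time $k$* if $y_i(k')\ge\epsilon$ for all $i\in U$ and $k-d_i\le k'\le k$. The set $\{j\}$ is $\eta^{d_j}$-filled at time $s+d_j$.

Suppose that a nonempty set $U\ne V$ is $\epsilon$-filled at time $k$. Let $k'\ge k$ be the first time at which a link $(l,i)\in E_{k'}$ leaves $U$. By Assumption 2, $k'\le k+B-1$. For a doubly stochastic matrix, the total weight entering $U$ equals the total weight leaving it. Hence no link enters $U$ at times $k,\dots,k'-1$, and $U$ is still $\epsilon$-filled at time $k'$.

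It follows that $y_i(k'+1)\ge\eta\epsilon$. Since self-weights are at least $\eta$, the set $U\cup\{i\}$ is $\eta^{1+d_i}\epsilon$-filled at time $k'+1+d_i$. After $m-1$ such steps, $V$ is $\eta^N$-filled at a time no later than $s+(m-1)B+S$. It remains so afterwards. ∎

From now on we let $L=2N^2B$ and assume that $k_0\ge3N^2B-S$. Since $N^2B\ge(m-1)B+3S$, Lemma 2 shows that
$$f_j(s):=\ln p_j(s)\in[-N\Lambda,0]\qquad\text{for }0\le s\le S+L.\tag{2}$$
For $S\le s<S+L$, define
$$J_j(s)=\ln r_j(s)-\sum_ia_{ij}(s)f_i(s+1),\qquad \xi_j(s)=f_j(s)-\ln r_j(s),$$
$$Q(s)=\sum_j\big(J_j(s)+|\xi_j(s)|\big).$$
The columns of $A(s)$ sum to 1, so $J_j(s)\ge0$ by the concavity of the logarithm. The term $J_j(s)$ measures how unequal the averaged probabilities are, and $\xi_j(s)$ measures the effect of the delays. The next lemma shows that the time average of $Q$ is of order $S\Lambda$, regardless of $m$.

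**Lemma 3** *We have $\sum_{s=S}^{S+L-1}Q(s)\le2(N^2+LS)\Lambda$.*

**Proof.** Let $F(s)=\sum_jf_j(s)$. Since the rows of $A(s)$ sum to 1,
$$\sum_j\big(J_j(s)+\xi_j(s)\big)=F(s)-F(s+1).$$
Let $\beta_j(s)=f_j(s-d_j)-f_j(s)+d_j\Lambda$. Lemma 1(a) gives $\beta_j(s)\ge0$, and Lemma 1(b) gives $\beta_j(s)\ge-\xi_j(s)$. Thus $|\xi_j(s)|\le\xi_j(s)+2\beta_j(s)$, and
$$Q(s)\le F(s)-F(s+1)+2\sum_j\beta_j(s).$$
We sum over $s$ and use Eq. (2). The differences of $F$ telescope to at most $mN\Lambda$. Similarly, $\sum_s\beta_j(s)\le d_j(N+L)\Lambda$. The total is at most $(mN+2SN+2SL)\Lambda\le2(N^2+LS)\Lambda$. ∎

We now show that the visit probabilities are comparable to each other whenever $Q$ is small over $B$ consecutive times.

**Lemma 4** *Let $W=\{s_0-B,\dots,s_0-1\}$ be contained in $\{S,\dots,S+L-1\}$, and suppose that $\sum_{s\in W}Q(s)\le\eta R$. Then*
$$\max_jf_j(s_0)-\min_jf_j(s_0)\le2\sqrt{mR}+R.$$

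**Proof.** Number the agents so that $f_1(s_0)\ge\dots\ge f_m(s_0)$. For $s\in W$, let $I_j(s)$ be the smallest interval containing all $f_i(s+1)$ with $a_{ij}(s)>0$. Call a number $c$ *exceptional* if it lies in the closed interval between $f_j(s)$ and $\ln r_j(s)$ for some $j$ and some $s\in W$. The exceptional numbers form a set of measure at most $\sum_{s\in W}\sum_j|\xi_j(s)|$.

Fix $h<m$ and let $U=\{1,\dots,h\}$. Let $s_h$ be the largest time in $W$ at which a link joins $U$ and its complement [cf. Assumption 2]. Choose $i$ and $j$ on opposite sides of this cut with $a_{ij}(s_h)>0$.

Let $c\in(f_{h+1}(s_0),f_h(s_0))$ be nonexceptional. At $s=s_0$, we have $f_l(s)>c$ for $l\in U$ and $f_l(s)<c$ for $l\notin U$. This property passes from $s+1$ to $s$ as long as $s>s_h$. Indeed, $r_l(s)$ is then a convex combination of probabilities at time $s+1$ on the same side of the cut as $l$, and $f_l(s)$ is on the same side of $c$ as $\ln r_l(s)$. Hence the property holds at time $s_h+1$. Since $a_{ij}(s_h)$ and $a_{jj}(s_h)$ are positive, $c\in I_j(s_h)$.

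The pair $(j,s_h)$ does not depend on $c$. Therefore, apart from the exceptional numbers and finitely many points, $[f_m(s_0),f_1(s_0)]$ is covered by at most $m-1$ of the intervals $I_j(s)$.

To bound their lengths, let $\varphi(u)=e^u-1-u\ge0$. We have
$$J_j(s)=\sum_ia_{ij}(s)\,\varphi\big(f_i(s+1)-\ln r_j(s)\big).$$
Write $I_j(s)=[\ln r_j(s)-w,\ \ln r_j(s)+u]$ with $u,w\ge0$. By Assumption 1, $\varphi(u)+\varphi(-w)\le J_j(s)/\eta$. The inequalities $\varphi(u)\ge u^2/2$ and $\varphi(-w)\ge w^2/(2+w)$ give $u\le\sqrt{2\varphi(u)}$ and $w\le\sqrt{2\varphi(-w)}+\varphi(-w)$. Hence
$$u+w\le2\sqrt{J_j(s)/\eta}+J_j(s)/\eta .$$
We sum this over the distinct covering intervals, apply the Cauchy–Schwarz inequality to the square roots, and add the measure of the exceptional set. The result is at most $2\sqrt{mR}+R$. ∎

### 3.3 Convergence Result

**Proposition 1** *Let Assumptions 1–3 hold with $S\ge1$, and let*
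$$R=\frac{6BS\Lambda}{\eta},\qquad K=\min\big\{N\Lambda,\ S\Lambda+2\sqrt{mR}+R\big\}.$$
*Then*
$$\Delta(k+3N^2B)\le(1-e^{-K})\,\Delta(k)\qquad\text{for all }k\ge0 .$$
*In particular, $T(m,B,S)\le3N^2B\lceil e^K\rceil$.*

**Proof.** The assumptions are invariant under time shifts, so we may take $k=0$. Choose two entries of the enlarged state at time $3N^2B$, and let $p$ and $p'$ be the visit probabilities of the walks started there.

Divide $\{S,\dots,S+L-1\}$ into $2N^2$ blocks of $B$ consecutive times. By Lemma 3, for each walk, the sum of $Q$ over a block is on average at most $(1+2BS)\Lambda\le\eta R/2$. Thus it exceeds $\eta R$ for fewer than half of the blocks. Some block therefore satisfies the hypothesis of Lemma 4 for both walks. By Lemmas 4 and 1(c), at the corresponding time $s_0$,
$$\min\{p_j(s_0),p'_j(s_0)\}\ge\frac{\eta^S}{m}\,e^{-2\sqrt{mR}-R}\qquad\text{for all }j .$$
The left-hand side is also at least $\eta^N$, by Lemma 2. Hence $\sum_j\min\{p_j(s_0),p_j'(s_0)\}\ge e^{-K}$.

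The two entries are thus convex combinations of the enlarged state at time $s_0$ that share a mass of at least $e^{-K}$. They differ by at most $(1-e^{-K})\Delta(s_0)\le(1-e^{-K})\Delta(0)$. The bound on $T$ follows by iteration. ∎

## 4 Lower Bound

We construct a directed ring around which a block of zeros and a block of ones circulate. The idea is easiest to see with one delayed link. In one lap, the random walk of Section 3.1 deviates from its mean position by about $\sqrt m$. A biased exchange between two agents that are about $\sqrt m$ apart produces a drift of the same order per lap. By switching the bias on and off, we direct this drift toward the center of each block. To leave its block, the walk must then travel a distance of order $m$ against the drift, which takes time $\exp(\Omega(\sqrt m))$. The proof makes this precise by means of explicit supersolutions.

### 4.1 Construction

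We index the agents by the integers modulo $m$. Fix positive integers $b$, $\ell$ and $S$ with
$$n:=m-S(\ell+b+1)\ge1 .$$
A *cell* is a group of $\ell+b+1$ consecutive agents, denoted in order by
$$v,\ v+1,\dots,v+\ell,\ z_1,\dots,z_b .$$
We also write $z_{b+1}=z_b+1$. The agents $0,\dots,m-n-1$ are divided into $S$ cells, and the other $n$ agents are called *free*. In each cell, the links $(v,z_1),\dots,(v,z_b)$ have constant delay 1. No other link is delayed, so Assumption 3 holds.

Time is divided into *rounds* of $B\ge8b-3$ slots. An agent keeps its value unless an update is specified. In the first slot of a round, all agents perform the *shift*
$$x_i(k+1)=\tfrac12x_i(k)+\tfrac12x_{i+1}(k).$$
Next, in all cells in parallel, $v$ makes $2b-1$ *visits*, to $z_1,\dots,z_b,z_{b-1},\dots,z_1$ in this order. A visit to $z$ lasts four slots, the first of which is idle. It is built from the exchange
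$$x_v(k+1)=\tfrac12x_v(k)+\tfrac12x_z(k),\qquad x_z(k+1)=\tfrac12x_z(k)+\tfrac12x_v(k-1).$$
A *short* visit performs the exchange in its second slot only. A *long* visit performs it in the second, third and fourth slots. If $(x_v,x_z)=(w,y)$ at the start of a visit, successive exchanges produce
$$\Big(\frac{w+y}2,\frac{w+y}2\Big),\qquad\Big(\frac{w+y}2,\frac{3w+y}4\Big),\qquad\Big(\frac{5w+3y}8,\frac{5w+3y}8\Big).$$
Thus a short visit leaves both agents with $(w+y)/2$, and a long visit leaves both with $(5w+3y)/8$.

A round has one of two modes. In mode $+$, the first $b$ visits are long and the others are short. In mode $-$, all visits are short.

For any sequence of modes, the weight matrices are doubly stochastic, with entries in $\{0,\frac12,1\}$ and positive diagonal. For each link that is ever used, there is a slot of the round in which it is used in both modes. Hence Assumptions 1 and 2 hold, and so do all the assumptions of [8], with the same $B$ and with $B_1=2$.

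A round maps the vector of agent values $x$ to $P_+x$ or $P_-x$, where $P_\pm$ are stochastic matrices. Call the agents $v,z_1,\dots,z_b$ of a cell *active*. Their rows in $P_\pm$ are supported on $v,v+1,z_1,\dots,z_{b+1}$. Every other agent $i$ has $[P_\pm x]_i=(x_i+x_{i+1})/2$ in both modes.

### 4.2 Properties of the Round Matrices

We first consider a single cell. The essential conclusion of the next lemma is the lower bound on the product $u^+_{b+1}u^-_{b+1}$, which is the gain obtained from the delay. Let
$$\sigma_+=0.9,\qquad\sigma_-=1.12,\qquad\theta_+=1,\qquad\theta_-=0.998 .$$

**Lemma 5** *Let $b=1$ or $b\ge300$. There are numbers $u_1^\pm,\dots,u^\pm_{b+1}\in[e^{-b},e^b]$ with*
$$u_1^\pm=1,\qquad u^-_{b+1}\le1,\qquad u^+_{b+1}u^-_{b+1}\ge e^{b/200},$$
*such that the following holds for each sign. If $x_v\le1$, $x_{v+1}\le\sigma_\pm$ and $x_{z_j}\le u_j^\pm$ for $j\le b+1$, then*
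$$[P_\pm x]_v\le\theta_\pm,\qquad[P_\pm x]_{z_j}\le\theta_\pm u_j^\pm\quad\text{for }j\le b .$$

**Proof.** The agents $v$ and $z_1$ end the round with equal values, so it suffices to prove the bounds for the $z_j$.

*The case $b=1$.* Take $u_2^+=7/6$ and $u_2^-=0.87$, whose product is $1.015>e^{1/200}$. In mode $+$, the final value is at most $\frac58\cdot0.95+\frac38\cdot\frac{13}{12}=1$. In mode $-$, it is at most $(1.06+0.935)/2<0.998$.

*The case $b\ge300$, mode $+$.* Take $u_j=u_j^+=1.02^{j-1}$. After the shift, $x_v\le0.95<0.98/1.02$ and $x_{z_j}\le1.01u_j$. Since
$$\frac58\cdot\frac{0.98}{1.02}+\frac38\cdot1.01<0.98,$$
induction on $j$ shows that the long visit to $z_j$ leaves both agents with at most $0.98u_j$. On the way back, the visit to $z_j$ starts with $x_v\le u_{j+1}=1.02u_j$. It therefore leaves both agents with at most $u_j$.

*The case $b\ge300$, mode $-$.* For $q\in\{0.9,0.99\}$, let
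$$\gamma=\frac{q(1+q)}{2(2q-1)},\qquad\theta=\frac\gamma{2-q},\qquad\sigma=\frac{2\gamma}q-1 .$$
For $q=0.9$, we have $\sigma=1.375$ and $\theta=0.9715\ldots$. For $q=0.99$, we have $\sigma=1.0306\ldots$ and $\theta=0.9952\ldots$. Consider the profile $x_v=1$, $x_{v+1}=\sigma$, $x_{z_j}=u_j$, where $u_j=q^{j-1}$ for $j\le b$ and $u_{b+1}=u_b/2$.

After the shift, $x_v=\gamma/q$, $x_{z_j}=\frac{1+q}2u_j$ for $j<b$, and $x_{z_b}=\frac34u_b$. Since $\frac12\big(\frac\gamma q+\frac{1+q}2\big)=\gamma$, the first visit to $z_j$ leaves both agents with $\gamma u_j$ for each $j<b$. The visit to $z_b$ leaves both with $\frac12\big(\frac\gamma q+\frac34\big)u_b$. For both values of $q$ this is less than $0.97u_b$, and hence less than $\theta u_b$. Since $\frac12(\theta q+\gamma)=\theta$, the return visit to $z_j$ leaves both agents with at most $\theta u_j$.

Let $u_j^-$ be the average of the numbers $u_j$ for the two values of $q$. The two values of $\sigma$ have an average greater than $\sigma_-$, and both values of $\theta$ are less than $\theta_-$. The required bounds follow because $P_-$ is linear and nonnegative. Finally, $0.99^b/4\le u_j^-\le1$ for all $j$, so
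$$u^+_{b+1}u^-_{b+1}\ge1.0098^b/4\ge e^{b/200}\qquad\text{for }b\ge300 .\qquad∎$$

We now fix the parameters. Let $b$ be as in Lemma 5, and suppose that $bS\le\epsilon_0m$, where $\epsilon_0>0$ is a sufficiently small absolute constant. Set
$$\lambda=\frac1{30}\sqrt{\frac{bS}m},\qquad\rho_\pm=2e^{\pm\lambda}-1,\qquad\ell=\Big\lceil\frac{0.055}\lambda\Big\rceil .$$
As $\lambda\to0$, we have $\ln\rho_\pm=\pm2\lambda-\lambda^2+O(\lambda^3)$ and $\rho_\pm^{-\ell}\to e^{\mp0.11}$. Also, $S(\ell+b+1)\le900\lambda^2m(\ell+2)=O(\lambda m)$. Hence, for small $\epsilon_0$,
$$\rho_\pm\le e^{\pm2\lambda},\quad\rho_+\rho_-\ge e^{-3\lambda^2},\quad e^{-1}\le\rho_\pm^{-\ell}\le\sigma_\pm,\quad\theta_\pm\le e^{\pm\lambda},\quad n\ge m/2 .\tag{3}$$

It is convenient to unroll the ring. We repeat the cells and the free agents with period $m$ along $\mathbb Z$, and we let $P_\pm$ act on all functions on $\mathbb Z$ by the same local rules. The vectors of agent values are then the $m$-periodic functions. Define $\psi:\mathbb Z\to\mathbb Z$ by $\psi(0)=0$ and
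$$\psi(i+1)-\psi(i)=\begin{cases}1&\text{if }i\text{ is free},\\0&\text{otherwise.}\end{cases}$$
Then $\psi(i+m)=\psi(i)+n$. If $i$ is active, then $\psi(i)$ is a multiple of $n$, and $\psi$ equals $\psi(i)$ on the support of row $i$ of $P_\pm$.

The next lemma provides an increasing and a decreasing exponential supersolution that travel at the same speed.

**Lemma 6** *There are a positive integer $\tau$ and functions $g_\pm:\mathbb Z\to(0,\infty)$ such that, with $H=4\lambda\tau$:*

*(a) $\lambda m\le H\le n$.*

*(b) $P_\pm g_\pm\le e^{\pm\lambda}g_\pm$.*

*(c) $|\ln g_\pm(i)\mp H\psi(i)/n|\le bS$ for all $i$.*

**Proof.** Let $H_\pm=\pm(n\ln\rho_\pm+S\ln u^\pm_{b+1})$. By Lemma 5 and Eq. (3),
$$H_+-H_-\ge\frac{bS}{200}-3\lambda^2m=\frac{bS}{600}\ge4\lambda$$
for small $\epsilon_0$. We can therefore choose an integer $\tau$ with $H_-\le4\lambda\tau\le H_+$. Part (a) follows from $H_-\ge2\lambda n\ge\lambda m$ and $H_+\le2\lambda n+bS\le n$.

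Define $\tilde\rho_\pm>0$ by $\tilde\rho_\pm^{\,n}(u_{b+1}^\pm)^S=e^{\pm H}$. The choice of $H$ gives $\tilde\rho_\pm\le\rho_\pm$ for both signs. Let $g_\pm(0)=1$, and let $g_\pm(i+1)=\tilde\rho_\pm g_\pm(i)$ for free $i$. In each cell, let
$$g_\pm(v+h)=\rho_\pm^{h-\ell-1}g_\pm(v)\quad(1\le h\le\ell),\qquad g_\pm(z_j)=u_j^\pm g_\pm(v)\quad(1\le j\le b+1).$$

If $i$ is not active, then $g_\pm(i+1)\le\rho_\pm g_\pm(i)$, and (b) holds at $i$ because $(1+\rho_\pm)/2=e^{\pm\lambda}$. At the active agents, (b) follows from Lemma 5 applied to $g_\pm/g_\pm(v)$, together with Eq. (3).

The function $\ln g_\pm\mp H\psi/n$ is $m$-periodic and vanishes at $0$ and $m$. On $\{0,\dots,m-n\}$ we have $\psi=0$, and within each of the $S$ cells $\ln g_\pm$ differs from its value at $v$ by at most $b$. On $\{m-n,\dots,m\}$ the function is affine. This proves (c). ∎

We alternate between the two modes. Round $t=0,1,\dots$ is in mode $+$ if $(t\bmod2\tau)<\tau$, and in mode $-$ otherwise. Define the *phase*
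$$\omega(i,t)=\lambda t+H\psi(i)/n .$$
Let $x_i(0)=0$ if $\omega(i,0)$ is at distance less than $H/4$ from a multiple of $H$, and let $x_i(0)=1$ otherwise. This initial vector is $m$-periodic. The values at time $-1$ are never read. We set them equal to those at time 0, so that $\Delta(0)\le1$.

**Lemma 7** *For all $t\ge0$, we have*
$$\max_ix_i(tB)-\min_ix_i(tB)\ge1-2(t+6)\,e^{-\sqrt{mbS}/150}.$$

**Proof.** Let $G_\pm(i,t)=e^{\pm\lambda t}g_\pm(i)$. By Lemma 6,
$$P_\pm G_\pm(\cdot,t)\le G_\pm(\cdot,t+1),\qquad|\ln G_\pm(i,t)\mp\omega(i,t)|\le bS .\tag{4}$$
Let $\delta=e^{bS+\lambda-H/4}$. We prove by induction on $t$ that
$$x_i(tB)\le\delta\big(G_+(i,t)+G_-(i,t)+te^{bS}\big)\qquad\text{for all }i\in\mathbb Z .\tag{5}$$
All agent values lie in $[0,1]$. By Eq. (4), the right-hand side of Eq. (5) is at least 1 when $|\omega(i,t)|\ge H/4-\lambda$. This proves Eq. (5) for $t=0$. It also proves it at $(i,t+1)$ whenever $|\omega(i,t)|\ge H/4$.

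Now assume Eq. (5) at round $t$, and let $|\omega(i,t)|<H/4=\lambda\tau$. We apply row $i$ of the matrix of round $t$ to both sides.

If $i$ is not active, this row is the same in both modes. The first relation in Eq. (4) then applies to both $G_+$ and $G_-$, which gives Eq. (5) at $(i,t+1)$.

If $i$ is active, then $\omega(i,t)=\lambda(t+4\tau h)$ for an integer $h$, and the phase has this same value on the support of the row. There are two cases.

- If $\omega(i,t)\ge0$, then $0\le t+4\tau h<\tau$, so the round is in mode $+$. The term $G_+$ contributes at most $G_+(i,t+1)$, while $G_-\le e^{bS}$ on the support of the row.
- If $\omega(i,t)<0$, then $-\tau<t+4\tau h<0$, so the round is in mode $-$. The term $G_-$ contributes at most $G_-(i,t+1)$, while $G_+\le e^{bS}$ on the support of the row.

In both cases Eq. (5) holds at $(i,t+1)$, which completes the induction.

Since $\psi$ takes every integer value and $H\le n$, for every $t$ there is an $i$ with $|\omega(i,t)|\le1$. For this $i$, Eqs. (4) and (5) give
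$$x_i(tB)\le(t+6)\,e^{2bS+\lambda-H/4}\le(t+6)\,e^{-\lambda m/5}.$$
The last step uses $H\ge\lambda m$, $bS=900\lambda^2m$, $m\ge1/\epsilon_0$, and the smallness of $\epsilon_0$.

The same argument applies to $1-x$, with $\omega-H/2$ in place of $\omega$ and $e^{\mp H/2}G_\pm$ in place of $G_\pm$. Indeed, $1-x_i(0)=0$ when $|\omega(i,0)-H/2|\le H/4$, and $H/2=2\lambda\tau$ corresponds to a full period of the sequence of modes. Hence some agent has a value of at least $1-(t+6)e^{-\lambda m/5}$. The lemma follows because $\lambda m/5=\sqrt{mbS}/150$. ∎

### 4.3 Worst-Case Convergence Time

We now combine the two bounds. Let
$$\mu=\min\{m,\sqrt{mBS}\}.$$

**Proposition 2** *There are absolute constants $c>0$ and $m_0$, and a constant $C$ depending only on $\eta\in(0,1/2]$, such that the following hold for $m\ge m_0$ and $B\ge5$.*

*(a) For $1\le S\le m$,*
$$Be^{c\mu}\le T(m,B,S)\le Be^{C\mu}.$$
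*The lower bound is attained by a system that satisfies the assumptions of [8], has weights in $\{0,\frac12,1\}$, and has constant delays in $\{0,1\}$.*

*(b) There is such a system with exactly one delayed link for which $\Delta(k)>\Delta(0)/2$ for all $k\le Be^{c\sqrt m}$.*

**Proof.** For the upper bound we use Proposition 1. If $BS\ge m$, then $K\le2m\Lambda=2\mu\Lambda$. If $BS<m$, then $S\le BS\le\sqrt{mBS}=\mu$, so $K$ is again at most a constant multiple of $\mu$. The factor $N^2\le4m^2$ is absorbed because $\mu\ge\sqrt m$.

For the lower bound, take $m_0\ge1/\epsilon_0$ and let
$$b_0=\min\{\lfloor(B+3)/8\rfloor,\lfloor\epsilon_0m\rfloor\}\ge1 .$$
Let $b=b_0$ if $b_0\ge300$, and let $b=1$ otherwise. Use the construction with $S'=\min\{S,\lfloor\epsilon_0m/b\rfloor\}$ cells. Then $B\ge8b-3$ and $bS'\le\epsilon_0m$. Moreover, $b$ is at least an absolute constant times $\min\{B,m\}$, and $bS'\ge\min\{bS,\epsilon_0m/2\}$. Hence $\sqrt{mbS'}\ge c_1\mu$ for an absolute constant $c_1>0$.

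By Lemma 7, $\Delta(tB)>1/2$ as long as $t+6<\frac14e^{c_1\mu/150}$. Since $\Delta$ is nonincreasing and $\mu\ge\sqrt m$, part (a) follows for large $m_0$. Part (b) follows in the same way with $b=1$ and one cell, in which case $(v,z_1)$ is the only delayed link. ∎

For fixed $B\ge5$ and $\eta$, part (b) and the case $S=1$ of part (a) show that the worst-case time with one link of delay 1 is $\exp(\Theta(\sqrt m))$. The case $S=m$ shows that the linear dependence on $m$ of the exponent in [8] cannot be improved, even for doubly stochastic weights and constant delays of at most one slot.

### 4.4 Symmetric Weights

The shift is the only operation in our example with nonsymmetric weights. It can be simulated by pairwise exchanges. The resulting system satisfies Assumption 2, but in general not the stronger connectivity condition of [8].

**Proposition 3** *Let $\eta\le1/4$, $B\ge12$, and let $m$ be even. After a change of the absolute constants, the lower bounds in Proposition 2(a) and (b) are attained by systems that satisfy Assumptions 1–3, have constant delays in $\{0,1\}$, and have symmetric weight matrices in which each agent has at most one partner per slot.*

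**Proof.** Take the system of Section 4.1 with $m/2$ agents, which we now call *sites*. Each site is represented by two agents holding its value. One is a *resident*, which always belongs to that site, and the other is a *traveler*. The only delayed links are the links $(v,z_j)$ between residents.

To perform the shift, the resident of each site $i$ averages with the traveler of site $i+1$. That traveler then becomes the traveler of site $i$. The matchings used in two consecutive shifts together form a cycle through all $m$ agents. Hence Assumption 2 holds if the rounds have length $\lfloor B/2\rfloor$.

Consider a visit between sites with residents $v,z$, travelers $v',z'$, and values $w,y$. It now lasts five slots, the first of which is idle. In a long visit, $v$ and $z$ exchange values in the second slot with off-diagonal weight $2/3$, and in the third slot with off-diagonal weight $3/4$. The first exchange preserves $x_v+x_z$ and leaves $x_v=w-\frac23(w-y)$. In the second, $z$ reads the old value $w$, so $x_v+x_z$ increases by $\frac34\cdot\frac23(w-y)$. The mean of the four values is then $(5w+3y)/8$. In a short visit these two slots are idle, and the mean is $(w+y)/2$.

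In the fourth slot, the pairs $\{v,v'\}$ and $\{z,z'\}$ average. In the fifth, the pairs $\{v,z'\}$ and $\{v',z\}$ average. All four agents then hold the mean.

The site values therefore evolve by the same matrices $P_\pm$, and a round needs $10b-4$ slots. The proof of Proposition 2 now applies with $m/2$ sites and with the constraint $10b-4\le\lfloor B/2\rfloor$ in place of $8b-3\le B$. ∎

## 5 Conclusions

We determined the order of the exponent in the worst-case convergence time of doubly stochastic consensus with total delay $1\le S\le m$, for fixed $\eta$ and $B\ge5$. The polynomial delay-free bound is lost as soon as one link has a delay of one slot. On the other hand, the convergence time divided by $B$ is subexponential in $m$ whenever $BS=o(m)$.

Our lower bounds are asymptotic, and we have not tried to optimize their constants. They do not cover $B\le4$, and they do not determine the dependence on $\eta$ or the behavior for $S$ much larger than $m$. It also remains to be seen whether one delayed link can cause a superpolynomial slowdown when the weights are symmetric and every link is used once every $B$ slots, for fixed $B$.
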